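# A Cubic Width Threshold for Subarchitecture Extraction Without Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether choosing which blocks of a network to keep can replace training. The network has $n$ dense ReLU blocks of width $H$, frozen Gaussian weights, and no skip connections. For every norm-bounded ReLU network of width $k$ and depth $L$, we want some subsequence of the blocks to be a $2$-Lipschitz $\epsilon$-approximation of it. We prove that, for $H$ above a constant multiple of $k^2$, the depth required is $\exp(\Theta(k^3/H))$, up to a factor $O(LH\log(HL/\epsilon)/k)$. Polynomial depth therefore needs nearly cubic width. At $H=k^3$ and for small $\epsilon$, the depth required is $\Theta(k^2L\log(1/\epsilon))$, a constant number of blocks per bit of the target.

## 1 Introduction

Many large networks are built by repeating one block, and their compact versions repeat it fewer times. For instance, BERT-large has 24 blocks, while the model extracted from its architecture by de Wynter and Perry (2020) has four. The underlying problem, *optimal subarchitecture extraction* (OSE), was formalized by de Wynter (2020) for networks of the form $AB^nC$: a cheap input layer, $n$ expensive blocks, and a cheap output layer. The algorithm given there starts from an untrained largest model, the *maximum point*, and trains a number of smaller candidates.

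OSE was motivated by the lottery ticket hypothesis (Frankle and Carbin, 2019) and proposed as an architectural counterpart of weight pruning. Weight pruning is known to work with no training at all. Does the maximum point likewise contain, among the subsequences of its untrained blocks, every small network that we might wish to train?

Without skip connections this seems unlikely. Removing a block hands the next one an unrelated representation, and every block that stays applies $H^2$ random weights to the whole signal. We show that the answer is nonetheless yes, and we determine the cost.

### 1.1 Summary of Results

Let the targets have width $k$ and depth at most $L$, and let the random network have width $H$ and depth $n$.

- **Lower bound (Theorem 1).** If $\ln n\le k^3/(256H\ln 4K)$, then with overwhelming probability some *linear* target is not within $1/16$ of any $K$-Lipschitz subnetwork.
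- **Upper bound (Theorem 2).** If $H/k^2$ exceeds an absolute constant, then depth $e^{O(1+k^3/H)}\,L(H/k)\log(HL/\epsilon)$ suffices, with probability $0.99$, for *every* target to be within $\epsilon$ of a $(1+\epsilon)$-Lipschitz subnetwork. The width need not grow with $L$ or $1/\epsilon$.
- **At the threshold (Corollary 1).** For $H=k^3$ and small $\epsilon$, this depth is optimal up to a constant factor, even among networks with hand-picked weights.

The intuition for the exponent is as follows. Each block moves the vector of logarithmic singular values of a $k$-dimensional signal by a drift of length about $k^{3/2}/H$. The fluctuation in that direction is about $H^{-1/2}$. A block that cancels the drift is thus an event of probability about $\exp(-k^3/H)$.

Our model appends a large fixed constant to the input and centers the output at the origin. Neither operation depends on the target.

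### 1.2 Related Work

Ramanujan et al. (2020) found accurate subnetworks inside random networks, and Malach et al. (2020) proved that they exist. Orseau et al. (2020) and Pensia et al. (2020) reduced the overparametrization to a logarithmic factor, the latter through the subset-sum theorem of Lueker (1998). These results remove individual weights.

Less is known for coarser operations. Da Cunha et al. (2023) prove existence for the removal of filters together with contiguous groups of weights. Ferré et al. (2026) show that removing neurons from one hidden layer requires width $\Omega(1/\epsilon)$. The removal of whole layers has been studied experimentally in residual networks (Veit et al., 2016; Jordão et al., 2023), with training before or after the removal. We know of no earlier approximation theorem, or width lower bound, for deleting layers from a random network without skip connections.

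Several of our tools have well-known precedents. Computing Lyapunov exponents of Gaussian products through $\chi^2$ variables goes back to Newman (1986). See Hanin and Paouris (2021) for deviation bounds, and Hanin and Nica (2020) for the connection with ReLU Jacobians. Second moments of random subset sums appear in Erdős and Rényi (1965), and in this setting in da Cunha et al. (2023). Our collision coefficient adapts the energy method of Kaufman (1968), and selecting steps by a potential is standard in online balancing (Spencer, 1977). Lemma 1 uses the counting principle of Pensia et al. (2020). From de Wynter (2020) we take only the setting.

### 1.3 Outline

Section 2 defines the problem and proves the lower bound. Section 3 develops the extraction procedure, and Section 4 bounds its error and the depth it uses. Section 5 discusses what remains open.

## 2 Extraction Without Training

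### 2.1 Background

Throughout, $k\ge4$ is even, $\mathbb B$ is the closed unit ball of $\mathbb R^k$, and $\phi$ is the coordinatewise ReLU. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\operatorname{vol}(X)=\det(X^\top X)^{1/2}$. For a function $y$ on $\mathbb B$, let $\|y\|_*=\max(\sup|y|,\operatorname{Lip}y)$. A *Gaussian* matrix or vector has independent $N(0,1)$ entries. All implicit constants are absolute.

We use four standard facts.

- **(F1)** Let $Z$ be a $d\times r$ Gaussian matrix, $d\ge r$. The Cholesky factor of $Z^\top Z$ has independent diagonal entries $\chi_d,\dots,\chi_{d-r+1}$. If $d>r+1$, then $\mathbb E(Z^\top Z)^{-1}=I/(d-r-1)$ (Muirhead, 1982). With probability at least $1-2e^{-t^2/2}$, all singular values of $Z$ are within $\sqrt r+t$ of $\sqrt d$ (Davidson and Szarek, 2001).
- **(F2)** The norm of a shifted Gaussian vector in $\mathbb R^j$ stochastically dominates $\chi_j$. Also $\Pr[\chi_j\le t\sqrt j]\le(\sqrt e\,t)^j$, and $\mathbb E\chi_j^{-k}\le(j-2k)^{-k/2}$ for $j>2k$.
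- **(F3)** A quadratic form in a Gaussian vector is at most its mean with probability at least $1/60$. Indeed, the centered form $Q$ has $\mathbb EQ^4\le15(\mathbb EQ^2)^2$. Hence $\sqrt{\mathbb EQ^2/15}\le\mathbb E|Q|=2\mathbb EQ_-\le2\sqrt{\mathbb EQ^2\Pr[Q\le0]}$.
- **(F4)** For probability measures $\mathbb P,\mathbb Q$ and any event $\mathcal E$, we have $\mathbb Q(\mathcal E)\ln(1/\mathbb P(\mathcal E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln2$.

### 2.2 The Extraction Problem

**Definition 1 (Targets).** The class $\mathcal F(k,L)$ consists of the maps $f(x)=V_l\,\phi(V_{l-1}\cdots\phi(V_1x))$ on $\mathbb B$, where $1\le l\le L$, $V_i\in\mathbb R^{k\times k}$ and $\|V_i\|\le1$.

**Definition 2 (The random $AB^nC$ network).** Let $H>k$ and $\sigma=H^4$. Let $G_1,\dots,G_n\in\mathbb R^{H\times H}$ and $\Gamma\in\mathbb R^{k\times H}$ be independent Gaussian matrices, and set
$$A(x)=(\sigma,x,0,\dots,0),\qquad B_j(h)=\phi\big(\sqrt{2/H}\,G_jh\big),\qquad C(h)=\sqrt k\,\Gamma h.$$
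For $S=\{j_1<\dots<j_m\}\subseteq[n]$, the *hidden map* is $h_S=B_{j_m}\circ\dots\circ B_{j_1}\circ A$. The *subnetwork* is $T_S(x)=C(h_S(x))-C(h_S(0))$.

The blocks have the usual initialization of He et al. (2015). The set $S$ is the only thing that we may choose.

**Definition 3.** The network is *$(\epsilon,K)$-universal* if for every $f\in\mathcal F(k,L)$ there is an $S$ with $\sup_{\mathbb B}|T_S-f|\le\epsilon$ and $\operatorname{Lip}T_S\le K$.

### 2.3 Complexity of Extraction

**Theorem 1.** Let $K\ge1$ and $n\ge2$. If
$$\ln n\le\frac{k^3}{256\,H\ln 4K},$$
then the network is $(1/16,K)$-universal with probability at most $2^{1-k^2/2}$, even for $L=1$.

*Proof.* We show that long subnetworks are too badly conditioned and that short ones are too few. Put $\mu=k^3/(128H)$.

For a matrix $J$ with $k$ independent columns, write $J^\top J=R^\top R$ with $R$ upper triangular and of positive diagonal, and set
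$$\Psi(J)=\prod_{i\le k/2}\frac{R_{i+k/2,\,i+k/2}}{R_{ii}}.$$
Set $\Psi(J)=0$ if the columns are dependent. Since $R_{ii}\le\|J\|$, every square $J$ satisfies $|\det J|\le\|J\|^k\Psi(J)$.

Fix $x$ and $S$. The Jacobian of $A$ has $\Psi=1$. A block with input $h$ replaces the Jacobian $J$ by $\sqrt{2/H}\,DGJ$, where the diagonal $0/1$ matrix $D$ marks the positive entries of $Gh$. For any fixed weights, this recursion gives the true derivative at almost every $x$.

Condition on the earlier blocks and on $D$, and let $\nu$ be the rank of $D$. If $\nu<k$ or $\Psi$ is already zero, the new value is zero. Otherwise, each active row $g$ is a Gaussian vector conditioned on a half-space through the origin. This does not change the law of $gg^\top$. By (F1), the entries $R_{ii}$ are therefore multiplied by independent variables $\chi_{\nu-i+1}$, up to a common factor. With $a=(\nu-i+1)/2\in(k/4,H/2]$, and with $\Gamma(\cdot)$ denoting the gamma function,
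$$\mathbb E\Big(\frac{\chi_{2a-k/2}}{\chi_{2a}}\Big)^{k/4}=\frac{\Gamma(a-k/8)^2}{\Gamma(a-k/4)\,\Gamma(a)}\le e^{-(k/8)^2/a}\le e^{-k^2/(32H)},$$
because $(\ln\Gamma)''(t)\ge1/t$. There are $k/2$ such factors per block. The output layer is the case $\nu=k$ and contributes at most $1$. Thus the Jacobian $J_S(x)$ of $T_S$ satisfies
$$\mathbb E\,\Psi(J_S(x))^{k/4}\le e^{-2\mu|S|}.\tag{1}$$

Let $\mathcal V=\{V:\|V-\frac34I\|\le\frac14\}$. These maps lie in $\mathcal F(k,1)$ and have $\|V^{-1}\|\le2$. Call $S$ *useful* if $T_S$ is $K$-Lipschitz and within $1/16$ of some $V\in\mathcal V$.

Suppose $S$ is useful. For $|z|\le1/4$, the map $x\mapsto V^{-1}(z+Vx-T_S(x))$ sends $\mathbb B$ into itself. By Brouwer's theorem, $z\in T_S(\mathbb B)$. By the area formula, the average of $|\det J_S|$ over $\mathbb B$ is then at least $4^{-k}$. So the average of $\Psi(J_S)$ is at least $(4K)^{-k}$, and by Jensen's inequality that of $\Psi(J_S)^{k/4}$ is at least $(4K)^{-k^2/4}$. From (1) and Markov's inequality,
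$$\Pr[S\text{ is useful}]\le(4K)^{k^2/4}e^{-2\mu|S|}.$$

Let $m_0=k^2\ln(4K)/(2\mu)$. Since $\ln2\le\ln n\le\mu$, a useful set of size at least $m_0$ exists with probability at most
$$(4K)^{k^2/4}\sum_{m\ge m_0}e^{-\mu m}\le2(4K)^{-k^2/4}\le2^{1-k^2/2}.$$

There are at most $n^{2m_0}\le e^{k^2/2}<2^{k^2}$ smaller sets. By comparing volumes, $\mathcal V$ contains $2^{k^2}$ matrices at pairwise distances greater than $1/8$. No subnetwork is within $1/16$ of two of them, so the smaller sets miss one. ∎

For wider networks, the obstruction is the number of subsets.

**Lemma 1.** Let $k\ge8$, $L\ge2$ and $\epsilon\le(kL)^{-14}$. Whatever its weights, an $(\epsilon,\infty)$-universal network has $n=\Omega(k^2L\log(1/\epsilon))$.

*Proof.* See Appendix A. ∎

## 3 An Algorithm for Extraction

From now on $H/k^2$ exceeds a sufficiently large absolute constant, and
$$\kappa=1+k^3/H,\qquad\tau=k/H.$$

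We scan the blocks in order. Most of the blocks we keep act linearly on the data and preserve its conditioning. Choosing among them produces many different representations of the same data. In one of these, the first neuron of a later block happens to compute a prescribed neuron of the target.

### 3.1 Surrogate States

**Definition 4.** A *state* is a hidden map $h$ together with a representation
$$h(x)=\lambda\Big[\big(\rho\,y_0(x)+b\cdot y(x)\big)v+Xy(x)+Ew(x)\Big].\tag{2}$$
Here $v$ is a unit vector, $X$ has $r\in[k,2k]$ independent columns, and $\|w\|_*\le1$. The column spaces of $v$, $X$ and $E$ are mutually orthogonal. We write
$$\Sigma=X^\top X,\qquad F(\Sigma)=\operatorname{tr}\Sigma+\operatorname{tr}\Sigma^{-1},\qquad\beta=\|E\|_F.$$
The state is

- *balanced* if $\lambda\in[\frac12,2]$, $\rho\in[\frac\sigma2,2\sigma]$, $F(\Sigma)\le8k$ and $b^\top\Sigma^{-1}b\le1/k$;
- *thin* if $\beta\le1$, $\|y\|_*\le2$ and $\|y_0-1\|_*\le\frac12$;
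- *regular* if it is both.

The function $y$ holds the simulated neurons, and $Ew$ is the residue of neurons that are no longer needed. The large, nearly constant multiple of $v$ fixes the activation pattern of the next block. In a balanced state, $\|\Sigma^{\pm1}\|\le8k$ and $|b|\le3$.

Our first lemma cancels the drift behind Theorem 1.

**Lemma 2.** Let $\Sigma$ be positive definite of size $r\le2k$, with $F(\Sigma)\le8k$. Let $W=Z^\top Z/d$ for a $d\times r$ Gaussian matrix $Z$, where $H/3\le d\le H$. Put $\delta=c(\sqrt{k/H}+k^2/H)$ for a suitable absolute constant $c\ge1$. With probability at least $e^{-O(\kappa)}$,
$$F(\Sigma^{1/2}W\Sigma^{1/2})\le(1-\tau)\max(5k,F(\Sigma)),\qquad W\succeq(1-\delta)I,\qquad(\det W)^k\le e^{O(\kappa)}.$$

*Proof.* Let $\theta=c_1\tau$, with $c_1$ chosen below. Let $\mathbb Q$ be the law under which the rows of $Z$ are independent $N(0,\Sigma^{-\theta})$ vectors. The eigenvalues $s_i$ of $\Sigma$ satisfy $\theta|\ln s_i|\le1$ and $\ln^2s_i\le s_i+1/s_i$. Hence
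$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac d2\sum_i\big(s_i^{-\theta}-1+\theta\ln s_i\big)\le\frac d2\theta^2F(\Sigma)=O(k^3/H).$$
By (F4), it suffices to show that the conclusions have $\mathbb Q$-probability at least $1/100$.

Under $\mathbb Q$ we have $W=\Sigma^{-\theta/2}W_0\Sigma^{-\theta/2}$, where $W_0$ has the original law. With $\tilde\Sigma=\Sigma^{1-\theta}$,
$$F(\Sigma^{1/2}W\Sigma^{1/2})=F(\tilde\Sigma)+\operatorname{tr}\big[(\tilde\Sigma-\tilde\Sigma^{-1})(W_0-I)\big]+\operatorname{tr}\big[\tilde\Sigma^{-1}(W_0+W_0^{-1}-2I)\big].$$
Let $F_0=\max(5k,F(\Sigma))$. We bound the three terms in turn.

- By convexity of $t\mapsto s^t+s^{-t}$, the first is at most $(1-\theta)F_0+2r\theta\le F_0-\theta k$.
- By (F3), the second is nonpositive with probability at least $1/60$.
- The third is nonnegative, and by (F1) its mean is at most $8k(r+1)/(d-r-1)$. So for an absolute $c_2$, it is at most $c_2k\tau$ except with probability $1/1000$.

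Taking $c_1=c_2+8$ gives the first conclusion.

By (F1) and Chebyshev's inequality, except with probability $2/1000$ we have $W_0\succeq(1-O(\sqrt{k/H}))I$ and $\operatorname{tr}(W_0-I)\le O(\sqrt{k/H})$. The second conclusion follows because $\Sigma^{-\theta}\succeq(1-\theta\ln8k)I$. The third follows from
$$k\ln\det W\le k\theta F(\Sigma)+k\operatorname{tr}(W_0-I)\le O(\kappa).$$
Finally, $1/60-3/1000>1/100$. ∎

For a regular state and a matrix $G$, let $u=Gv$, and let $D$ mark the positive entries of $u$. Suppose that
$$\|G\|_F\le2H\quad\text{and}\quad|u_i|\ge H^{-2}\text{ for all }i.\tag{3}$$
In row $i$ of $Gh(x)/\lambda$, the term $u_i\rho y_0(x)$ has magnitude at least $H^2/4$. The other terms total $O(H\sqrt k)$. Thus (3) implies $\phi(Gh(x))=DGh(x)$ on all of $\mathbb B$.

**Lemma 3.** Fix a regular state and let $G$ be a Gaussian matrix. There is an event of probability at least $e^{-O(\kappa)}$, on which we say that the state *accepts* $G$, with the following property. The map $\phi(\sqrt{2/H}\,Gh)$ has a balanced *successor* state, marked by $+$, with the same $r$ and with

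1. $F(\Sigma^+)\le(1-\tau)\max(5k,F(\Sigma))$;
2. $\beta^+\le e^{-\tau/2}\beta$;
3. $\|y_0^+-y_0\|_*\le H\beta$ and $\|y^+-y\|_*\le H\beta$;
4. $\operatorname{vol}(X^+)^k\le e^{O(\kappa)}\operatorname{vol}(X)^k$.

The same holds if the first row of $G$ is replaced by zero. In that case $v^+$, $X^+$ and $E^+$ have zero first row.

*Proof.* The matrices $Gv$, $GX$ and $GE$ are independent. We expose them in this order.

*The vector $u=Gv$.* Let $d+1$ be the rank of $D$, and set
$$\alpha=|Du|/\sqrt d,\qquad v^+=Du/|Du|,\qquad\lambda^+=\lambda\sqrt{2d/H},\qquad\rho^+=\alpha\rho.$$
We require the following:

- $d\in[H/3,H/2]$ if $\lambda\ge1$, and $d\in[H/2,2H/3]$ otherwise;
- $\alpha\in[1-\delta,1]$ if $\rho\ge\sigma$, and $\alpha\in[1,1+\delta]$ otherwise;
- $|u_i|\ge H^{-2}$ in every nonzero row.

The rank is binomial, and given $D$ we have $d\alpha^2\sim\chi^2_{d+1}$. Since $\delta\ge H^{-1/2}$, the first two requirements hold with probability $\Omega(1)$ by the central limit theorem. The third fails with probability at most $1/H$. The requirements keep $\lambda^+$ and $\rho^+$ in their ranges.

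*The matrix $GX$.* Write $DGX/\sqrt d=v^+\zeta^\top\Sigma^{1/2}+X^+$ with $X^+\perp v^+$. Given $u$, we have $\zeta\sim N(0,I/d)$. Independently, $\Sigma^+=\Sigma^{1/2}W\Sigma^{1/2}$ with $W$ as in Lemma 2. We require the conclusions of that lemma, which give items 1 and 4.

Set $b^+=\alpha b+\Sigma^{1/2}\zeta$ and $\bar b=\alpha\Sigma^{-1/2}b$. Then $|\bar b|\le(1+\delta)/\sqrt k$, and
$$b^{+\top}(\Sigma^+)^{-1}b^+\le|\bar b+\zeta|^2/(1-\delta).$$
Let $\delta_1=\delta+12k^2/H\le1/4$. We require that the component of $\zeta$ along $\bar b$ lie in $[-3\delta_1/\sqrt k,-2\delta_1/\sqrt k]$, using any direction if $\bar b=0$. This has probability at least $e^{-O(\kappa)}$, because $\delta_1\sqrt{d/k}$ lies between $\Omega(1)$ and $O(\sqrt\kappa)$. We also require that the rest of $\zeta$ have squared norm at most $12k/H$, which has probability at least $1/2$. Then
$$|\bar b+\zeta|^2\le(1-\delta_1)^2/k+12k/H\le(1-\delta)/k,$$
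so the successor is balanced.

*The matrix $GE$.* Decompose orthogonally
$$DGE/\sqrt d=v^+z^\top+X^+Q+E^+.$$
Given $u$ and $GX$, the mean of $\|E^+\|_F^2$ is $(1-r/d)\beta^2\le(1-\tau)\beta^2$. So item 2 holds with probability at least $1/60$, by (F3). Independently, $\|v^+z^\top+X^+Q\|_F\le\beta$ with probability at least $1/2$, since its mean square is $(r+1)\beta^2/d$. We require both, so that $|z|\le\beta$ and $\|Q\|\le\sqrt{8k}\,\beta$. The functions
$$y^+=y+Qw,\qquad y_0^+=y_0+(z\cdot w-b^+\cdot Qw)/\rho^+,\qquad w^+=w$$
then satisfy item 3.

Finally, we require $\|G\|_F\le2H$. This fails with probability $e^{-\Omega(H^2)}$, which is negligible next to $e^{-O(\kappa)}$. By (3) the block acts as $\sqrt{2/H}\,DG$, and substitution gives (2) for the successor. ∎

Two further operations change the representation without changing $h$.

**Lemma 4.** Consider a balanced state.

*(Rescaling.)* Let $\Delta$ be diagonal with entries in $[e^{-\tau/2},e^{\tau/2}]$. Replacing $(y,X,b)$ by $(\Delta y,X\Delta^{-1},\Delta^{-1}b)$ preserves $b^\top\Sigma^{-1}b$ and multiplies $F$ by at most $e^\tau$.

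*(Discarding.)* Suppose $y=(y_1,y_2)$ has two groups of $k$ coordinates, and $\|y_1\|_*\le s$. Then $h$ has a balanced state with $r=k$, in which $F$ is smaller by at least $2k$ and $\beta$ is larger by at most $\sqrt{8k}\,s$. Its functions differ from $y_0$ and $y_2$ by at most $Hs$ in $\|\cdot\|_*$.

*Proof.* The first claim is immediate. For the second, split $X=[X_1,X_2]$ and $b=(b_1,b_2)$. Write $X_1=X_2Q+X_1^\perp$ with $X_1^\perp\perp X_2$, so that $\|Q\|\le8k$. Keep $X_2$ and $b_2$, and use the functions
$$y_2+Qy_1\qquad\text{and}\qquad y_0+(b_1\cdot y_1-b_2\cdot Qy_1)/\rho.$$

The residue is $Ew+X_1^\perp y_1$. Let $\beta_1=s\|X_1^\perp\|_F\le\sqrt{8k}\,s$ and $t=\beta/(\beta+\beta_1)$. The residue equals
$$\big[E/\sqrt t,\ \ sX_1^\perp/\sqrt{1-t}\big]\,\big(\sqrt t\,w,\ \sqrt{1-t}\,y_1/s\big),$$
where a vanishing part is omitted. This matrix has Frobenius norm $\beta+\beta_1$, and the function has $\|\cdot\|_*\le1$.

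The diagonal blocks of $\Sigma^{-1}$ dominate the inverses of the diagonal blocks of $\Sigma$. Hence $F(\Sigma)\ge F(\Sigma_{11})+F(\Sigma_{22})\ge2k+F(\Sigma_{22})$. Lastly, $b^\top\Sigma^{-1}b=\sup_z(b\cdot z)^2/z^\top\Sigma z$ cannot increase when $z$ is restricted to the second group. ∎

### 3.2 The Collision Coefficient

We next measure how similarly two states respond to a fresh block.

**Definition 5.** Let $s,s'$ be states with the same $r$. Let $P$ be the orthogonal projection onto $\operatorname{span}(v,X)^\perp$, and $P'$ the one onto $\operatorname{span}(v,X,v')^\perp$. Set
$$\mathcal K_0=\frac1{|Pv'|},\qquad\mathcal K_1=\frac{\operatorname{vol}(X')}{\operatorname{vol}(P'X')},\qquad\mathcal K(s,s')=\mathcal K_0\,\mathcal K_1^{\,k}.$$
All three lie in $[1,\infty]$. We call $\mathcal K$ the *collision coefficient*.

**Lemma 5.** There is a $\Lambda=e^{O(\kappa)}$, $\Lambda\ge1$, with the following property. Offer Gaussian matrices $G,G'$ to regular states $s,s'$. Let $\mathcal K^+$ be the coefficient of the successors if both accept, and $0$ otherwise. Then $\mathbb E\mathcal K^+\le\Lambda\,\mathcal K(s,s')$ if $G=G'$, and $\mathbb E\mathcal K^+\le\Lambda$ if $G,G'$ are independent.

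*Proof.* Let $G=G'$, and assume $\mathcal K(s,s')<\infty$. Condition on $G[v,X]$. This fixes $U=\operatorname{span}(v^+,X^+)$, which has dimension at most $2k+1$. The vector $u'=Gv'$ is now a fixed vector plus $\mathcal K_0^{-1}$ times a Gaussian vector.

Let $j=\lceil H/4\rceil$. For a fixed $0/1$ diagonal matrix $D'$ of rank at least $H/3$, the space $\operatorname{range}(D')\cap U^\perp$ has dimension at least $j$. The distance from $D'u'$ to $U$ is at least the norm of the projection of $u'$ on that space. By (F2) and a union bound,
$$\Pr\Big[\min_{D'}\operatorname{dist}(D'u',U)\le t\sqrt j/\mathcal K_0\Big]\le2^H(\sqrt e\,t)^j\le(27t)^j.$$
Integrating, the reciprocal of this minimum has mean at most $54\mathcal K_0/\sqrt j$. On acceptance, the actual mask $D'$ has rank $d'+1\ge H/3$, and $|D'u'|\le2\sqrt H$. Hence $\mathcal K_0^+$ is bounded by a function of $u'$ whose mean is at most $216\mathcal K_0$.

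Now condition also on $u'$. This fixes $D'$ and $U'=U+\operatorname{span}(D'u')$. The matrix $GX'$ is a fixed matrix plus $ZR$, where $Z$ is Gaussian and $R$ is upper triangular with $\prod_iR_{ii}=\operatorname{vol}(P'X')$.

Let $\ell_i$ be the distance from column $i$ of $D'GX'$ to the span of $U'$ and the preceding columns. That span has dimension at most $4k+1$. By (F2), given the preceding columns of $Z$, the variable $\ell_i$ dominates $R_{ii}\chi_{d'-4k}$. The denominator of $\mathcal K_1^+$ is $\prod_i(\ell_i/\sqrt{d'})$, and
$$\mathbb E\prod_{i\le r}\Big(\frac{\sqrt{d'}}{\ell_i}\Big)^k\le\Big(\frac{d'}{d'-6k}\Big)^{kr/2}\operatorname{vol}(P'X')^{-k}\le e^{O(\kappa)}\operatorname{vol}(P'X')^{-k}.$$
Item 4 of Lemma 3 bounds the numerator. Combining the two estimates proves the first claim.

For independent matrices, the same argument applies with $P$ and $P'$ replaced by the identity. ∎

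A *population* is a finite family of states with probability weights $\pi_s$. Its members may come from different subsets of the blocks scanned so far. For $p\in(0,1)$, its *energy* is
$$\mathcal I_p=\sum_{s,s'}\pi_s\pi_{s'}\min\big(1/p,\mathcal K(s,s')\big).$$

A *trial* examines some fresh blocks. If it fails, those blocks are deleted and nothing else changes. In the rest of this section we assume that all states encountered are thin. Lemma 9 verifies this.

**Lemma 6.** There is a $q=e^{O(\kappa)}$ and a trial that uses $q$ blocks and succeeds with probability at least $e^{-O(\kappa)}$, with the following property. Starting from one regular state, $\lceil\log_2(1/p)\rceil$ successes produce a population with $\mathcal I_p\le q+1$. Each member has taken one accepted block per success.

*Proof.* Let $a=e^{-O(\kappa)}$ be the probability bound of Lemma 3, and let $q=\lceil32\Lambda/a^3\rceil$. Offer each of $q$ fresh blocks to each member $s$, and give each successor the weight $\pi_s/q$.

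The total weight is at most $1$ and has mean at least $a$. So it is at least $a/2$ with probability at least $a/2$.

A fraction $1/q$ of the ordered pairs of blocks are equal. By Lemma 5, the unnormalized energy therefore has mean at most $\Lambda(1+\mathcal I_p/q)$. It exceeds $4/a$ times this with probability at most $a/4$.

Thus, with probability at least $a/4$, the normalized successors have energy at most
$$16\Lambda a^{-3}(1+\mathcal I_p/q)\le(q+\mathcal I_p)/2.$$
We call this a success. The initial energy is at most $1/p$, and the claim follows. ∎

We call such a population *$p$-spread*. Suppose that events $\mathcal E_s$, indexed by its members, satisfy
$$\Pr[\mathcal E_s]\ge e^{-O(\kappa)}p,\qquad\Pr[\mathcal E_s\cap\mathcal E_{s'}]\le p^2\min\big(1/p,\mathcal K(s,s')\big).\tag{4}$$
With $Y=\sum_s\pi_s\mathbf 1_{\mathcal E_s}$, some $\mathcal E_s$ then occurs with probability at least $(\mathbb EY)^2/\mathbb EY^2\ge e^{-O(\kappa)}$.

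Fix a tolerance $\eta\le1/(2H)$. Let $p_j$ be $(2\pi)^{-j/2}$ times the volume of a ball of radius $\eta$ in $\mathbb R^j$. Every such ball has Gaussian measure at most $p_j$, and measure $\Omega(p_j)$ if its center has norm $O(1)$. For $j\le k^2$ we have $\log(1/p_j)=O(j\log(1/\eta))$.

**Lemma 7 (One neuron).** Consider a $p_{r+1}$-spread population with $r<2k$, and let $a\in\mathbb R^r$, $|a|\le1$. With probability at least $e^{-O(\kappa)}$, a fresh block takes some member to a state of the following form. It is a successor as in Lemma 3, with one coordinate
$$\gamma\,\phi(a\cdot y+e),\qquad\frac1{2H}\le\gamma\le1,\qquad\|e\|_*\le H^5(\eta+\beta),$$
appended to $y^+$. Appending it adds $2$ to $F$ and leaves $b^\top\Sigma^{-1}b$ unchanged.

*Proof.* Let $g$ be the first row of $G$. For a member $s$, the vector $z_s=(g\cdot v,\ \Sigma^{-1/2}X^\top g)$ is Gaussian in $\mathbb R^{r+1}$. Let $\mathcal E_s$ be the event that
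$$\Big|z_s-\Big(0,\ \frac{\Sigma^{-1/2}a}{\lambda\sqrt{2H}}\Big)\Big|\le\eta,$$
that $|g|\le H$, and that $s$ accepts the remaining rows.

The center of this ball has norm at most $1$. Given a value of $z_s$ in the ball, $|g|\le H$ with probability at least $1/2$. The remaining rows are independent of $g$. This gives the first half of (4).

Given $z_s$, the covariance of $z_{s'}$ has determinant $(\mathcal K_0\mathcal K_1)^{-2}$. So $z_{s'}$ falls in any given $\eta$-ball with probability at most $p_{r+1}\mathcal K_0\mathcal K_1\le p_{r+1}\mathcal K(s,s')$. This gives the second half.

On $\mathcal E_s$, substitution in (2) shows that the first output of the block is $\phi(a\cdot y+e)/H$, where
$$\|e\|_*\le2\sqrt{2H}\,\big(\eta(3\sigma+6)+2\eta\sqrt{8k}+H\beta\big)\le H^5(\eta+\beta).$$
The other outputs are described by Lemma 3. Append the first standard basis vector to $X^+$ and a zero to $b^+$, and take $\gamma=1/(H\lambda^+)$. The new column is a unit vector orthogonal to $v^+$, $X^+$ and $E^+$, which proves the last assertion. ∎

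Unlike the blocks, the output layer cannot be tried again, so we isolate what we need from it. Let $D$ mark the positive entries of $u\in\mathbb R^H$. Call $u$ *good* if
$$\min_i|u_i|\ge H^{-2},\qquad|u|^2\le2H,\qquad\Gamma D\Gamma^\top\succeq\tfrac H{10}I,\qquad|\Gamma Du|\le100\sqrt{kH}.$$
Call $\Gamma$ *good* if $\|\Gamma\|\le2\sqrt H$ and a Gaussian $u$ is good with probability at least $1/2$.

Over the joint choice of $\Gamma$ and $u$, the vector $u$ is good with probability at least $0.999$. This follows from (F1) and $\mathbb E|\Gamma Du|^2\le kH$. By Markov's inequality and (F1), $\Gamma$ is good with probability at least $0.995$.

**Lemma 8 (The output).** Fix a good $\Gamma$, a $p_{k^2}$-spread population with $r=k$, and a $k\times k$ matrix $V$ with $\|V\|\le1$. With probability at least $e^{-O(\kappa)}$, a fresh block $B$ satisfies, for some member,
$$C(B(h(x)))=\text{constant}+Vy(x)+e(x),\qquad\|e\|_*\le H^5\big(\eta+\beta+\|y_0-1\|_*\big).$$

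*Proof.* For a member $s$ with $u=Gv$ good, put $N=\Gamma D\Gamma^\top$ and
$$Z_s=N^{-1/2}\Gamma DGX\Sigma^{-1/2},\qquad Z_s^*=N^{-1/2}\Big(\lambda^{-1}\sqrt{H/2k}\;V-\Gamma Du\,b^\top\Big)\Sigma^{-1/2}.$$
The matrix $N^{-1/2}\Gamma D$ has orthonormal rows, so given $u$, the matrix $Z_s$ is a $k\times k$ Gaussian matrix. Since $\|\Sigma^{-1/2}\|_F\le\sqrt{8k}$ and $|\Sigma^{-1/2}b|\le k^{-1/2}$, we have $\|Z_s^*\|_F=O(1)$.

Let $\mathcal E_s$ be the event that $u$ is good, $\|Z_s-Z_s^*\|_F\le\eta$, and $\|G\|_F\le2H$. Given values of $u$ and $Z_s$ that meet the first two conditions, the mean of $\|G\|_F^2$ is at most $2H^2$. Hence $\Pr[\mathcal E_s]=\Omega(p_{k^2})$.

The first two conditions depend only on $G[v,X]$ and have probability at most $p_{k^2}$. Given $G[v,X]$ and a good $Gv'$, the $k$ rows of $Z_{s'}$ are independent, each with a covariance of determinant $\mathcal K_1^{-2}$. So the density of $Z_{s'}$ is at most $(2\pi)^{-k^2/2}\mathcal K_1^k$. This proves (4).

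On $\mathcal E_s$, condition (3) holds. Therefore
$$C(B(h))=Vy+\lambda\sqrt{2k/H}\,\Big[\rho y_0\,\Gamma Du+N^{1/2}(Z_s-Z_s^*)\Sigma^{1/2}y+\Gamma DGEw\Big].$$
Write $y_0=1+(y_0-1)$. Apart from a constant, the three bracketed terms contribute $O(k\sigma\|y_0-1\|_*)$, $O(k\eta)$ and $O(\sqrt kH\beta)$. ∎

### 3.3 Algorithm

Every trial in Algorithm 1 is repeated on fresh blocks until it succeeds. The procedure fails only if it runs out of blocks.

> **Algorithm 1.**
>
> **Input:** the random network, target matrices $V_1,\dots,V_l$, and $\epsilon\in(0,\frac12]$.
>
> 1. Set $\eta=(\epsilon/(HL))^{32}$ and $t_0=\lceil(2/\tau)\ln(1/\eta)\rceil$.
> 2. Start from $h=A$. Take $\lambda=1$, $\rho=\sigma$, $y_0=1$, $y=x$, $b=0$ and $E=0$. Let $[v,X]$ be the first $k+1$ standard basis vectors.
> 3. For each stage $i=1,\dots,l-1$, call the current $k$ coordinates *old*, and do the following.
>    - (a) For each row $a$ of $V_i$, padded with zeros, build a population by Lemma 6 and append a *new* coordinate by Lemma 7. Retain only the resulting state.
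>    - (b) Repeat $t_0$ times: rescale each old coordinate by $e^{-\tau/2}$ and each new one by $\gamma^{-1/t_0}$, where $\gamma$ is its factor from Lemma 7; then keep the next accepted block.
>    - (c) Discard the old coordinates by Lemma 4.
> 4. Build a population by Lemma 6, and apply Lemma 8 with $V=V_l$.
> 5. **Return** the set $S$ consisting of the blocks of the selected member and the final block.

## 4 Analysis

We first show that every completed run is accurate, and then bound the number of blocks that a run consumes. Each successful trial adds one block to $S$. Their total number is
$$M=O\big(L(k^2+H/k)\log(1/\eta)\big)=O\big(\kappa L(H/k)\log(HL/\epsilon)\big).\tag{5}$$

### 4.1 Error Bounds

**Lemma 9.** All states in Algorithm 1 are regular. If it returns $S$, then $\sup|T_S-f|\le\epsilon/2$ and $\operatorname{Lip}T_S\le1+\epsilon$.

*Proof.* We use induction along the run, with the additional hypothesis $\beta\le H\eta$. The estimates apply to every member of every population.

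*Balance.* A stage starts with $F\le5k$. Step (a) raises this bound by $2$ per neuron, to $7k$. In step (b), Lemma 4 applies because $1/\gamma\le1/\eta$. Each rescaling gives $F\le7ke^\tau\le8k$, and the accepted block restores $F\le7k$. Step (c) restores $F\le5k$. Lemmas 3, 4 and 7 preserve the other conditions.

*The residue.* Only step (c) can increase $\beta$. During step (b), both $\beta$ and the old coordinates shrink by $e^{-\tau/2}$ per round. The perturbation added to the old coordinates in round $t$ is at most $H^2\eta e^{-(t-1)\tau/2}$. By the end of the step it has shrunk to at most $2H^2\eta^2$. The old coordinates thus end with norm at most $2\eta+2t_0H^2\eta^2\le3\eta$. After step (c),
$$\beta\le H\eta^2+3\sqrt{8k}\,\eta\le H\eta.$$

*The simulated neurons.* Measure each new coordinate in units of its current scale factor, which rises from $\gamma\ge1/(2H)$ to $1$. In these units there are three kinds of perturbation:

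- a kept block changes $y_0$ and the coordinates by at most $2H^3\eta$;
- Lemma 7 contributes an error of at most $2H^6\eta$;
- a discard contributes at most $3H\eta$.

By (5), their sum over the whole run is at most
$$LH^9\eta\ln(1/\eta)\le\omega:=\epsilon/(LH^7).$$
In particular, $\|y_0-1\|_*\le\omega$ throughout.

Let $\hat z_i$ be the function $y$ at the end of stage $i$, with $\hat z_0=x$. Then
$$\hat z_i=\phi(V_i\hat z_{i-1}+e_i)+e_i',\qquad\|e_i\|_*,\ \|e_i'\|_*\le\sqrt k\,\omega.$$
Both $\phi$ and $V_i$ are $1$-Lipschitz. So $\hat z_i$ is uniformly within $2i\sqrt k\,\omega$ of the $i$-th hidden layer of $f$, and $\operatorname{Lip}\hat z_i\le1+2i\sqrt k\,\omega$. The same bounds hold for a partly constructed layer. All scale factors are at most $1$, so $\|y\|_*\le2$ throughout, and every state is thin.

*The output.* By Lemma 8, $C\circ h_S$ equals a constant, plus $V_l\hat z_{l-1}$, plus a function of $\|\cdot\|_*$-norm $O(H^5\omega)$. Since $f(0)=0$, centering removes the constant and at most doubles the uniform error. Both $\sup|T_S-f|$ and $\operatorname{Lip}T_S-1$ are therefore at most $O(L\sqrt k+H^5)\,\omega\le\epsilon/2$. ∎

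### 4.2 Depth Complexity

**Theorem 2.** There is an absolute constant $c_0$ with the following property. Let $\epsilon\in(0,\frac12]$, $H\ge c_0k^2$, and
$$n\ \ge\ e^{c_0(1+k^3/H)}\cdot\frac{LH}{k}\,\log\frac{HL}\epsilon.$$
Then the network is $(\epsilon,1+\epsilon)$-universal with probability at least $0.99$.

*Proof.* Fix a good $\Gamma$ and a target. Each trial consumes at most $q=e^{O(\kappa)}$ blocks. Conditionally on the past, it succeeds with probability at least some $a_0=e^{-O(\kappa)}$. The network has room for $t=\lfloor n/q\rfloor$ trials. For large $c_0$ we have $a_0t\ge2M$, so by the Chernoff bound Algorithm 1 fails with probability at most $e^{-a_0t/8}$.

Round each $V_i$ to an $\epsilon/(2L)$-net of the operator-norm unit ball. This changes the target by at most $\epsilon/2$, and leaves at most $L(6L/\epsilon)^{k^2L}$ targets. The logarithm of this number is $O(\kappa L(H/k)\log(HL/\epsilon))$. For large $c_0$, a union bound shows that the algorithm succeeds on all of them with probability at least $0.995$.

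Lemma 9, together with the probability that $\Gamma$ is good, completes the proof. ∎

**Corollary 1.** Let $\epsilon\le1/16$. Let $n^*$ be the least depth at which the network of width $H$ is $(\epsilon,2)$-universal with probability at least $1/2$.

1. For all $H\ge c_0k^2$,
$$e^{\Omega(k^3/H)}\ \le\ n^*\ \le\ e^{O(k^3/H)}\cdot O\Big(\frac{LH}k\log\frac{HL}\epsilon\Big).$$
2. For $H=k^3$ with $k$ sufficiently large, $L\ge2$ and $\epsilon\le(kL)^{-14}$, we have $n^*=\Theta(k^2L\log(1/\epsilon))$.
3. For fixed $L$ and $\epsilon$, the parameter size $n^*H^2$ of the blocks, minimized over all $H$, is $k^{8+o(1)}$.

*Proof.* The first item combines Theorems 1 and 2. The second combines Lemma 1 and Theorem 2.

For the third, $H=k^3$ gives size $O(k^8\log k)$. Conversely, the packing in the proof of Theorem 1 forces $n^*\ge k^2$. If $n^*\le k^8$, that theorem also forces $H=\Omega(k^3/\log k)$. In either case, $n^*H^2=\Omega(k^8/\log^2k)$. ∎

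## 5 Conclusion

The choice of a subarchitecture can do all the work of training, even when no block is close to the identity. Its cost is governed by the ratio $k^3/H$, which measures how rarely a random block preserves the conditioning of $k$ signals. At cubic width, a constant number of keep-or-delete decisions encodes one bit of the target. At width $k^{3-\alpha}$, for any fixed $\alpha>0$, no polynomial depth gives $(1/16,2)$-universality.

The results have three limitations. First, Theorem 1 needs a Lipschitz bound, although $K$ enters only through $\ln K$. We do not know whether wildly oscillating subnetworks can beat the threshold. Second, Theorem 2 uses the large constant in $A$ and the centering of the output, and it does not cover widths below $c_0k^2$. Third, Algorithm 1 serves as an existence proof: its populations can be exponentially large, and finding $S$ efficiently remains open.

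## Appendix A: Proof of Lemma 1

Let $j=\lfloor k/4\rfloor$, $m=j(L-1)$ and $\theta=1/(3kL)$. We use nonnegative inputs $(x_0,x_1,x')$ with $x'\in\mathbb R^j$, and set the other input coordinates to zero. For $u_1,\dots,u_m\in[0,1/(4m)]^j$, consider
$$g_u(x)=\sum_{i=1}^m\phi\Big(x_1-\frac im x_0+u_i\cdot x'\Big).$$

A network of width $k$ with $L$ matrices computes $\theta^2g_u$ on these inputs. Each hidden layer copies the $j+2$ inputs, computes $j$ of the summands scaled by $\theta$, and adds $\theta$ times the previous layer's summands to an accumulator. The last matrix performs the final addition. Each matrix has norm at most $1+3\theta\sqrt j\le1+1/L$. Dividing each by $1+1/L$ gives a member of $\mathcal F(k,L)$ whose first output is $\theta'g_u$, where $\theta'=\theta^2(1+1/L)^{-L}\ge\theta^2/3$.

Restrict the entries of the $u_i$ to a grid of spacing $7\epsilon/\theta'$. Suppose two choices first differ at $u_i$, in coordinate $t$. Evaluate both at $x_0=1/3$ and $x_1=(i+\frac12)/(3m)$, with $x'$ equal to one third of the $t$-th basis vector. This point lies in $\mathbb B$. The summands before $i$ agree, those after $i$ vanish, and summand $i$ is active in both networks. So the outputs differ by at least $7\epsilon/3>2\epsilon$.

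These targets therefore need distinct subnetworks, and
$$2^n\ge\Big(\frac{\theta'}{28\,m\,\epsilon}\Big)^{mj}\ge\big((kL)^{-7}/\epsilon\big)^{mj}\ge\epsilon^{-j^2(L-1)/2}.$$
Taking logarithms proves the lemma. ∎
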